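\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Smoothed Analysis of Simplicial Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
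\maketitle

\begin{abstract}
\emph{Nonnegative Matrix Factorization} (NMF) asks us to write an $n\times m$ matrix $M$ as $AW$, where the factors are nonnegative and have inner-dimension $r$. It is NP-hard even in the \emph{simplicial} case, in which $M$ has rank $r$. Arora, Ge, Kannan and Moitra solved it in polynomial time when one factor is separable, and asked which other assumptions on the factors suffice.

We show that if there are enough columns, a small random perturbation of an arbitrary factor suffices. Let $A$ be any nonnegative matrix of rank $r$.
\begin{enumerate}
\item Let $W$ be obtained from an arbitrary matrix with entries in $[0,1]$ by adding independent Gaussians of standard deviation $\sigma\le 1$ and replacing negative entries by zero. If $m\ge (2r)^{C/\sigma^{12}}$, a randomized polynomial-time algorithm recovers the factors from $M$, to any desired precision, with probability at least $0.98$. For fixed $\sigma$ this takes only $\poly(r)$ columns.
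\item The same holds if instead each entry of an arbitrary nonnegative matrix is deleted with a fixed probability, however small, provided that each row is spread over $\poly(r)$ columns.
\item If $\sigma=c/\sqrt{\log m}$, then finding any factorization of inner-dimension $r$ is NP-hard under randomized reductions, even when both factors are perturbed. The exponent $12$ above cannot be lowered below $2$ unless NP has randomized quasi-polynomial time algorithms.
\end{enumerate}
The unperturbed factors need not be separable, sparse, incoherent or random, and the algorithm tolerates inverse-polynomial error in $M$, relative to its $r$th singular value.
\end{abstract}

\newpage

\section{Introduction}

A \emph{nonnegative matrix factorization} (NMF) of an $n\times m$ matrix $M$ is an identity $M=AW$ in which $A$ is $n\times r$, $W$ is $r\times m$, and neither has a negative entry. The number $r$ is the \emph{inner-dimension}. A standard example is topic modeling. There the columns of $M$ are documents, the columns of $A$ are topics, and $W_{ij}$ is the weight of topic $i$ in document $j$. Typically there are many more documents than topics. Following Arora, Ge, Kannan and Moitra~\cite{AGKM}, we call the factorization \emph{simplicial} if $M$ has rank $r$. This paper is about that case.

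In the worst case the problem is intractable. Vavasis~\cite{Vav} proved that simplicial factorization is NP-hard. Arora et al.~\cite{AGKM} showed that NMF is in polynomial time for each fixed $r$, and that a running time of $(nm)^{o(r)}$ would refute the Exponential Time Hypothesis. Moitra~\cite{Moi} improved the upper bound to $(2^rnm)^{O(r^2)}$. Minimizing the Frobenius error of an inexact factorization is NP-hard already for $r=2$~\cite{Van}. Nevertheless NMF is computed routinely in practice. To begin to explain this, Arora et al.\ gave a $\poly(n,m,r)$-time algorithm under the \emph{separability} condition of Donoho and Stodden~\cite{DS}, which says that one factor contains a nonsingular $r\times r$ diagonal submatrix. They closed by asking for other plausible conditions.

The conditions studied since are mainly of two kinds. Geometric conditions require the data to fill out the simplex of topics. Separability is the most studied of them~\cite{AGM,BRRT,GV}. Others ask that enough faces be well populated~\cite{GZ}, or that the data be ``sufficiently scattered''~\cite{HSS,LWMCW}. Probabilistic conditions prescribe the law of a column of $W$. Its coordinates are independent~\cite{FJK,LLR}, or sparse with symmetric random values~\cite{SWW,AV}, or have small mixed moments~\cite{BKS15,MSS}. Conditions of either kind restrict which topics occur together and in what proportions.

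Smoothed analysis~\cite{ST} makes no such restriction. An adversary chooses the instance, and nature perturbs it slightly. Perturbing the factors is known to make tensor decomposition tractable over a wide range of parameters~\cite{BCMV}.

\begin{question}\label{q:1}
Does a small random perturbation of an arbitrary factor make NMF solvable in time polynomial in $n$, $m$ and $r$?
\end{question}

For tensors, the perturbation supplies linear independence, and linear algebra does the rest. For matrices, linear algebra determines the factors only up to an invertible $r\times r$ matrix, and the whole problem is to find that matrix. So it is not clear that a perturbation of any size should help.

\begin{question}\label{q:2}
How large must the perturbation be?
\end{question}

\subsection{Our Results}

We answer Question~\ref{q:1} positively for perturbations of any constant size, when the number of columns is at least a suitable polynomial in $r$. Write $W^i$ and $W_j$ for the $i$th row and $j$th column of $W$, and $s_r(M)$ for the $r$th largest singular value of $M$.

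\begin{definition}\label{def:recover}
An algorithm \emph{recovers} $W$ if the following holds for every $n\times r$ matrix $A$ of rank $r$. Given a rational $\eta\in[0,m^{-3}]$ and a rational matrix $M'$ with $\norm{M'-AW}_2\le\eta\, s_r(AW)$, with probability at least $0.99$ it outputs $r$ vectors that are, in some order, within $\ell_1$ distance $9m^2\eta$ of the normalized rows $W^i/\norm{W^i}_1$.
\end{definition}

Our algorithms are also given $r$ and the parameters of the perturbation. If $M=AW$ is rational we can take $\eta=0$, and we obtain $W$ and $A=MW^+$ exactly, up to scaling and permutation. Otherwise we obtain as many bits as we like from enough bits of $M$. Below, $C$ and $c$ denote positive absolute constants.

\begin{theorem}\label{thm:gauss}
Let $W_0\in[0,1]^{r\times m}$ be arbitrary, let $0<\sigma\le1$, and let $W=\max(W_0+\sigma G,0)$ entrywise, where $G$ has independent standard Gaussian entries. There is a randomized polynomial-time algorithm that recovers $W$, with probability at least $0.99$ over $G$, whenever $m\ge(2r)^{C/\sigma^{12}}$.
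\end{theorem}

The exponent of the running time does not depend on $\sigma$ or $r$. Polynomially many columns do not help without the perturbation, since the columns of a hard instance can be repeated. Nor does the perturbation create separability: a column of $W$ has a single nonzero entry with probability at most $r2^{1-r}$. As far as we know, this is the first algorithm for NMF that runs in time polynomial in $r$ on small perturbations of arbitrary factors.

Instead of changing every entry a little, nature may delete a few entries.

\begin{theorem}\label{thm:drop}
Let $W_0$ be an arbitrary nonnegative $r\times m$ matrix, let $0<\theta\le1/2$, and obtain $W$ by setting each entry to zero independently with probability $\theta$. There is a randomized polynomial-time algorithm that recovers $W$, with probability at least $0.99$ over the deletions, whenever every row $w$ of $W_0$ is nonzero and has $\norm{w}_1^2/\norm{w}_2^2\ge(2r)^{C/\theta^{12}}$.
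\end{theorem}

Both theorems follow from one that uses only two features of the perturbation: entries fluctuate, and each has some chance of being zero. For a random variable $Z$ let $\dev(Z)=\min_a\E|Z-a|$.

\begin{theorem}[Main]\label{thm:main}
Let $\beta,\theta\in(0,1]$ and $N=(2r)^{C/\beta^{12}}\theta^{-4}$. Let the entries of $W$ be independent nonnegative random variables, with unknown and possibly different distributions, such that for all $i$ and $j$
\[
\Pr[W_{ij}=0]\ge\theta,\qquad
\sum_l\dev(W_{il})\ge\beta\sum_l\E W_{il},\qquad
0<N\sum_l\E W_{il}^2\le\Big(\sum_l\E W_{il}\Big)^2<\infty .
\]
There is a randomized polynomial-time algorithm that recovers $W$, with probability at least $0.99$ over $W$.
\end{theorem}

Here is the idea. The rows of $W$ are nonnegative vectors in the row space of $M$, and a vector $t^TW$ in that space is nonnegative when $t\cdot W_j\ge0$ for all $j$. These constraints are \emph{linear} in the columns. In the analysis we multiply the $j$th constraint by a square that depends on the noise in column $j$, and sum over $j$. By linearity the adversary's choices collapse to their row averages, which are only a scaling. What remains is a constraint about uniformly random signs. From it we derive a low-degree sum-of-squares proof that $t$ is nearly sparse. This lets us round a semidefinite program to a list of linear forms, one of which is close to a coordinate $t_i$. Such a form plays the role of an anchor in a separable instance, and a linear program turns it into the row $W^i$. A second family of linear programs rejects false candidates.

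Several tools are borrowed. The relaxation is of the kind introduced by Lasserre and Parrilo~\cite{Las,Par}. Finding rows of a factor by linear programming goes back to Spielman, Wang and Wright~\cite{SWW}, and Barak, Kelner and Steurer~\cite{BKS14} used a sum-of-squares relaxation to supply the objective for such a program. Maximum-entropy solutions and rounding by a Gaussian contraction come from Ma, Shi and Steurer~\cite{MSS}. Extremal ellipsoids were used for NMF by Lin et al.~\cite{LWMCW}. One could also view the zeros of a row as a hyperplane containing a $\theta$ fraction of the columns. Algorithms for list-decodable subspace recovery~\cite{RY,BK} find such subspaces, but they need moment or anti-concentration bounds on the inliers that an arbitrary $W_0$ need not provide.

We now turn to Question~\ref{q:2}. In smoothed analysis one usually hopes for a dependence that is polynomial in $1/\sigma$. For NMF this is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if any factorization is accepted. Say that an algorithm \emph{factors} $M$ if, after reading polynomially many bits of each entry, it outputs to $\ell_1$ error $1/m$ the normalized rows of $W'$ in \emph{some} nonnegative factorization $M=A'W'$ of inner-dimension $r$.

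\begin{theorem}\label{thm:hard}
Let $n=m$ and $\sigma=c/\sqrt{\ln m}$, and let
$M=\max(A_0+\sigma G,0)\cdot\max(W_0+\sigma G',0)$
for independent standard Gaussian matrices $G,G'$. Fix any $K$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm factors $M$ with probability $1/2$ for all $A_0,W_0$ with entries in $[0,1]$ and $m\ge r^K$.

Moreover, the bound on $m$ in Theorem~\ref{thm:gauss} cannot be replaced by $\poly(r)\,2^{o(1/\sigma^2)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It cannot be replaced by $(2r)^{O(1/\sigma^\alpha)}$ with $\alpha<2$ unless NP has randomized quasi-polynomial time algorithms.
\end{theorem}

A reduction seems to need the hidden factors in order to perturb them. We get around this by making the hidden change of basis orthogonal, so that it does not affect the law of the noise.

Section~\ref{sec:reg} isolates the properties of a smoothed factor that we use. Section~\ref{sec:sdp} proves the structure theorem for the relaxation, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard} and can be read independently.

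\section{Smoothed Factors Are Regular}\label{sec:reg}

Here we replace the randomness of $W$ by deterministic conditions. We fix the following parameters until the end of Section~\ref{sec:alg}. Let $R=2/\beta$ and $\lambda=22000/\beta$, let $k$ be the least power of two with $k\ge\lambda^2R^2$, and set
\[
d=8k^2,\qquad \delta=\frac{\beta^2}{72\,r(2r)^d},\qquad \Lambda=\frac{84r}{\beta^2\theta},\qquad
\tau=\frac{\beta\delta}{20r^2\Lambda},\qquad \omega=\frac{\beta\theta\tau}{12}.
\]
Thus $k=O(\beta^{-4})$, and each of $1/\delta$, $1/\omega$ and $\Lambda/(\tau\delta)$ is at most $(2r)^{O(\beta^{-8})}\theta^{-2}$. We take the constant $C$ in $N$ sufficiently large. By Cauchy--Schwarz, the last hypothesis of Theorem~\ref{thm:main} implies $N\le m$.

For $v\in\R^m$ let $\nu(v)=\sum_j(v_j)_-$ be its negative mass, where $x_-=\max(-x,0)$. Then $\norm v_1=\sum_jv_j+2\nu(v)$. For $\xi\in\{\pm1\}^r$ and $S\subseteq[r]$ let $\xi_S=\prod_{i\in S}\xi_i$, and let $\E_\xi$ denote the uniform average.

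\begin{definition}\label{def:reg}
Let $X$ be a real $r\times m$ matrix whose rows each sum to one. It is \emph{$\delta'$-signed} if there are $\xi^{(1)},\dots,\xi^{(m)}\in\{\pm1\}^r$ such that
\[
\Big|\sum_jX_{ij}\xi^{(j)}_S-\E_\xi\big[(1+\beta\xi_i)\xi_S\big]\Big|\le\delta'
\qquad\text{for all $i\in[r]$ and $|S|\le2d$.}
\]
It is \emph{$\epsilon$-regular} if
\begin{enumerate}[(a)]
\item it is $\delta/2$-signed;
\item $\nu(X^i)\le\epsilon$ for all $i$;
\item for all $t\in\R^r$ and $i\in[r]$, the vector $s=t-t_ie_i$ satisfies
$\theta\,\nu(s^TX)\le\nu(t^TX)+\epsilon|t_i|+\omega\norm s_\infty$.
\end{enumerate}
\end{definition}

The algorithm never sees the signs. Condition (c) says that a nonnegative vector in the row space stays almost nonnegative when the contribution of one row is removed.

\begin{lemma}\label{lem:coord}
If $X$ is $\delta$-signed and $v=t^TX$, then $\norm v_1\ge\frac\beta2\norm t_\infty$. In particular the rows of $X$ are linearly independent, and if $\nu(v)\le\sum_jv_j$ then $\norm t_\infty\le\frac6\beta\sum_jv_j$.
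\end{lemma}
\begin{proof}
Choose $l$ with $|t_l|=\norm t_\infty$ and take $S=\{l\}$. Then
$\norm v_1\ge|\sum_j\xi^{(j)}_lv_j|\ge\beta|t_l|-\delta\norm t_1\ge(\beta-r\delta)\norm t_\infty$.
For the last statement use $\norm v_1\le3\sum_jv_j$.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $W$ be as in Theorem~\ref{thm:main}, and let $\bar W$ be $W$ with its rows scaled to sum to one. With probability at least $0.99$ the following holds for all $0\le\epsilon\le1/N$. Every $X$ with row sums one and $\max_i\norm{X^i-\bar W^i}_1\le\epsilon$ is $\epsilon$-regular.
\end{lemma}
\begin{proof}
Scale the rows so that $\sum_j\E W_{ij}=1$. Then $\sum_j\E W_{ij}^2\le1/N$. Write $W_{ij}$ as a nondecreasing function of $U_{ij}$, where the $U_{ij}$ are independent and uniform in $(0,1)$.

\emph{Signs.} Let $\xi'_{ij}$ be the sign of $U_{ij}-1/2$. If $a$ is the value of $W_{ij}$ at $U_{ij}=1/2$, then $\E[W_{ij}\xi'_{ij}]=\E|W_{ij}-a|\ge\dev(W_{ij})$. Hence $\beta_i=\sum_j\E[W_{ij}\xi'_{ij}]\ge\beta$. Let $\xi^{(j)}_i$ be $\xi'_{ij}$ times an independent sign of mean $\beta/\beta_i$. These signs are uniform, and the pairs $(W_{ij},\xi_i^{(j)})$ are independent. So $\sum_jW_{ij}\xi^{(j)}_S$ has mean $1$ if $S=\emptyset$, mean $\beta$ if $S=\{i\}$, and mean $0$ otherwise. In each case the mean is $\E_\xi[(1+\beta\xi_i)\xi_S]$, and the variance is at most $1/N$. By Chebyshev's inequality, all these sums with $|S|\le2d$ are within $\delta/20$ of their means, except with probability $400r(2r)^{2d}/(\delta^2N)\le0.005$. Then the row sums of $W$ lie in $1\pm\delta/20$, and $\bar W$ is $\delta/4$-signed.

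\emph{Zeros.} Fix $i$ and let $z_j$ indicate that $U_{ij}<\theta$, an event that forces $W_{ij}=0$. Put
\[
\Omega_i=\sup\Big\{\sum_j(\theta-z_j)(s\cdot W_j)_-\ :\ s_i=0,\ \norm s_\infty\le1\Big\}\ge0 .
\]
The $z_j$ are independent of the other rows. Condition on those rows, and apply symmetrization and then the contraction principle~\cite[Theorem 4.12]{LT} to the $1$-Lipschitz maps $x\mapsto z_jx_-$. With independent uniform signs $\varepsilon_j$ this gives
\[
\E\,\Omega_i\le2\,\E\sup_s\sum_j\varepsilon_jz_j(s\cdot W_j)_-
\le2\,\E\sup_s\sum_j\varepsilon_j\,s\cdot W_j
\le2\sum_l\E\Big|\sum_j\varepsilon_jW_{lj}\Big|\le\frac{2r}{\sqrt N}.
\]
So every $\Omega_i$ is at most $\omega/4$, except with probability $8r^2/(\omega\sqrt N)\le0.005$. In that case, for $s=t-t_ie_i$,
\[
\nu(t^TW)\ge\sum_jz_j(t\cdot W_j)_-=\sum_jz_j(s\cdot W_j)_-\ge\theta\,\nu(s^TW)-\tfrac\omega4\norm s_\infty .
\]
The same holds for $\bar W$ with $\omega/2$ in place of $\omega/4$.

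Finally we pass from $\bar W$ to $X$. Condition (a) holds since $\epsilon\le\delta/4$, and (b) holds since $\bar W\ge0$. For (c), use $|\nu(t^TX)-\nu(t^T\bar W)|\le\epsilon\norm t_1\le\epsilon|t_i|+r\epsilon\norm s_\infty$, the same bound for $s$, and $2r\epsilon\le\omega/2$.
\end{proof}

\section{A Semidefinite Relaxation}\label{sec:sdp}

Let $V\subseteq\R^m$ be an $r$-dimensional subspace, which will be the row space of the input. Define
\[
H=\Big\{v\in V:\sum_jv_j=1\Big\},\qquad Q_a=\{v\in H:\nu(v)\le a\}.
\]
Each $Q_a$ is a polytope over which we can optimize by linear programming. We relax the set of probability distributions on $Q_\delta$.

\begin{definition}\label{def:sdp}
A \emph{solution of level $l$} is a linear functional $\pE$ on the polynomial functions on $H$ of degree at most $2l+1$, with $\pE[1]=1$, for which there are positive semidefinite quadratic forms $\Phi_1,\dots,\Phi_m$ on the polynomials of degree at most $l$ satisfying
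\[
\pE[v_jq^2]\ge-\Phi_j(q)\quad\text{for all }j,\qquad\quad \sum_j\Phi_j(q)\le\delta\,\pE[q^2]
\]
for every $q$ of degree at most $l$.
\end{definition}

These are semidefinite constraints, and they depend only on $V$. We will use three immediate facts.
\begin{itemize}
\item We have $\pE[q^2]\ge0$, so $\pE$ satisfies the Cauchy--Schwarz inequality.
\item Evaluation at any $v\in Q_\delta$ is a solution of every level, with $\Phi_j(q)=(v_j)_-q(v)^2$.
\item If $\deg q\le l-1$ and $\pE[q^2]>0$, then the \emph{reweighting} $p\mapsto\pE[q^2p]/\pE[q^2]$ is a solution of level $1$, with the forms $p\mapsto\Phi_j(qp)/\pE[q^2]$.
\end{itemize}

In the rest of this section, $V$ is the row space of a $\delta$-signed matrix $X$, and $t_1,\dots,t_r$ are the coordinates on $V$ defined by $v=t^TX$. On $H$ we have $\sum_it_i=1$.

\subsection{Structure Theorem: Removing the Adversary}

We first show that every solution satisfies an inequality in which $X$ no longer appears.

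\begin{lemma}\label{lem:transfer}
Let $\pE$ be a solution of level $l$, and let $q(t,\xi)=\sum_{|S|\le d}q_S(t)\xi_S$, where each $q_S$ has degree at most $l$. Then
\[
\pE\,\E_\xi\big[(2+\beta\,t\cdot\xi)\,q(t,\xi)^2\big]\ge0 .
\]
\end{lemma}
\begin{proof}
For $p$ of degree at most $l$, the vector $w=\pE[p^2v]\in V$ has sum $\pE[p^2]$ and satisfies $\nu(w)\le\delta\,\pE[p^2]$. By Lemma~\ref{lem:coord}, $|\pE[t_ip^2]|\le\frac6\beta\pE[p^2]$. By polarization,
\begin{equation}\label{eq:polar}
|\pE[t_i\,pp']|\le\tfrac3\beta\big(\pE[p^2]+\pE[p'^2]\big).
\end{equation}

Let $n_d\le(2r)^d$ be the number of sets with $|S|\le d$, and put $\Sigma=\sum_S\pE[q_S^2]=\pE\,\E_\xi[q^2]$. Apply the $j$th constraint to $q(\cdot,\xi^{(j)})$. As $\Phi_j$ is positive semidefinite, $\Phi_j(q(\cdot,\xi^{(j)}))\le n_d\sum_S\Phi_j(q_S)$. Summing over $j$ gives
\[
\sum_j\pE\big[v_j\,q(t,\xi^{(j)})^2\big]\ge-n_d\,\delta\,\Sigma .
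\]
Since $v_j=\sum_it_iX_{ij}$, the left side equals
\[
\sum_{i,S,S'}\pE[t_i\,q_Sq_{S'}]\sum_jX_{ij}\,\xi^{(j)}_{S\triangle S'} .
\]
Replace the inner sum by $\E_\xi[(1+\beta\xi_i)\xi_S\xi_{S'}]$. By~\eqref{eq:polar} the total changes by at most $\frac6\beta r n_d\delta\Sigma$, and it becomes $\pE\,\E_\xi[(1+\beta\,t\cdot\xi)q^2]$. So this quantity is at least $-n_d\delta(1+6r/\beta)\Sigma\ge-\Sigma$.
\end{proof}

\begin{lemma}\label{lem:ball}
If $\pE$ has level $l\ge1$ and $\deg p\le l-1$, then $\pE[(R^2-\norm t_2^2)p^2]\ge0$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:transfer} to $q=p\,(1-\frac\beta2t\cdot\xi)$. The odd moments of $t\cdot\xi$ vanish, so
$\E_\xi[(2+\beta\,t\cdot\xi)(1-\frac\beta2t\cdot\xi)^2]=2-\frac{\beta^2}2\norm t_2^2$.
\end{proof}

Write $p\preceq p'$ if $p'-p=g_0+(R^2-\norm t_2^2)g_1$, where $g_0$ and $g_1$ are sums of squares. The degree of this certificate is the larger degree of its two terms. Such inequalities can be added, and multiplied by sums of squares. By Lemma~\ref{lem:ball}, a certificate of degree at most $2d$ implies $\pE[p]\le\pE[p']$ for every solution of level $d$.

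The Markov--Luk\'acs theorem~\cite[Theorem 1.21.1]{Sze} states that a polynomial $f$ of even degree that is nonnegative on $[-R,R]$ equals $f_0^2+(R^2-x^2)f_1^2$, where both terms have degree at most $\deg f$. Hence $0\preceq f(t_i)$, with a certificate of degree $\deg f$.

\subsection{Structure Theorem: Sparsity}

Let
\[
\psi(x)=(1-x^2/R^2)^k .
\]
On $[-R,R]$ this is a smooth indicator of the small values of $x$. We show that the small coordinates of $t$ have little total weight. The reason is that they contribute a nearly Gaussian term to $t\cdot\xi$, and a Gaussian tail is incompatible with $2+\beta\,t\cdot\xi\ge0$. We reach the tail by tilting the signs with a truncated product.

\begin{theorem}[Structure Theorem]\label{thm:sparse}
Every solution of level $d$ satisfies
$\pE\big[\sum_it_i^2\psi(t_i)^2\big]\le1/2000$.
\end{theorem}
\begin{proof}
Let $D=\sum_it_i^2\psi(t_i)^2$ and $a_i=\lambda t_i\psi(t_i)^2$, and write $a_S=\prod_{i\in S}a_i$. Define the sums of squares
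\[
P_l=\sum_{|S|=l}a_S^2,\qquad F=\sum_{l<k}P_l,\qquad F_i=\sum_{|S|<k,\ i\notin S}a_S^2 .
\]
Apply Lemma~\ref{lem:transfer} to $q=p\sum_{|S|\le k}(-1)^{|S|}a_S\xi_S$, where $\deg p\le k(2k+1)$. This is allowed, since $k(2k+1)+k(4k+1)\le d$. We have $\E_\xi[q^2]=p^2(F+P_k)$ and $\E_\xi[\xi_iq^2]=-2p^2a_iF_i$. Therefore, for every sum of squares $g$ of degree at most $2k(2k+1)$,
\begin{equation}\label{eq:tilt}
\beta\lambda\,\pE\Big[g\sum_it_i^2\psi(t_i)^2F_i\Big]\le\pE[g\,(F+P_k)].
\end{equation}

We compare both sides with $F$. On $[-R,R]$, the polynomial $\lambda^2x^2\psi(x)^4$ is at most $\lambda^2x^2$. It is also at most $\lambda^2R^2/(4k+1)\le1$, because $y(1-y)^{4k}\le1/(4k+1)$ on $[0,1]$. Hence
\[
a_i^2\preceq1,\qquad P_1\preceq\lambda^2\norm t_2^2\preceq k .
\]
The polynomial $(1+a_i^2)F_i-F$ is a sum of squares, so $F\preceq2F_i$. Also $P_1P_{l-1}-lP_l$ is a sum of squares, so $P_l\preceq\frac klP_{l-1}$ for $1\le l\le k$. It follows that
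\[
F\preceq2F_i,\qquad P_k\preceq F,\qquad 1\preceq F\preceq\sum_{l<k}\frac{k^l}{l!}\le e^k .
\]
These certificates have degree at most $2k(4k+1)$. We only multiply them by sums of squares of degree at most $2k(2k+1)$, so all degrees stay below $2d$.

Put $\Delta=\beta\lambda D/4$, a sum of squares of degree $2(2k+1)$. Taking $g=\Delta^l$ in~\eqref{eq:tilt} gives $\pE[\Delta^{l+1}F]\le\pE[\Delta^lF]$ for $0\le l<k$. Thus
\[
\pE[\Delta^k]\le\pE[\Delta^kF]\le\pE[F]\le e^k .
\]
As $k$ is a power of two, repeated use of Cauchy--Schwarz gives $\pE[\Delta]\le e$. So $\pE[D]\le4e/22000<1/2000$.
\end{proof}

\section{Recovering the Factorization}\label{sec:alg}

The relaxation need not concentrate on the rows of $W$, and the reason is instructive. Let $W_0$ be the all-ones matrix with $m=\poly(r)$, and delete entries at a small constant rate $\theta$. The column sums concentrate, so
\[
\frac{1+o(1)}{(1-\theta)r}\sum_lW^l-W^i
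\]
is nonnegative. It is nearly zero on about a $1-\theta$ fraction of the columns, and so it looks more extreme than $W^i$ does. For this reason we do not round a solution to a point of $V$. We round it to a linear form on $V$. A solution supported on these false rows still reveals the coordinate $t_i$.

\subsection{Finding an Approximate Anchor}

We find the rows one at a time. The next lemma makes progress however few of them remain.

\begin{lemma}\label{lem:list}
Let $V$ be the row space of a $\delta$-signed matrix $X$, and suppose that $Q_\delta$ spans $V$. Let $U\subseteq[r]$ be nonempty. Given $V$ and the rows $X^i$ with $i\notin U$, two convex programs and a random sampling step produce a list of $(2r)^{O(\beta^{-12})}$ linear forms on $V$ with the following property. With probability at least $1-1/(100r)$, there are $f$ in the list and $i\in U$ such that $|f-t_i|\le1/4$ on $Q_\delta$.
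\end{lemma}
\begin{proof}
Let $u=|U|$. The linear forms that vanish on the given rows make up a known space $\calL$, and $\calL=\mathrm{span}(t_i:i\in U)$. A solution $\pE$ defines a Gram matrix $(u\,\pE[ff'])$ on any fixed basis of $\calL$.

\emph{Step 1: maximize the determinant.} Choose a solution $\pE$ of level $d$ whose Gram determinant is within a factor $1.2$ of the maximum. The maximum is positive because $Q_\delta$ spans $V$. Give $\calL$ the inner product $\ip f{f'}=u\,\pE[ff']$, with norm $\norm f$, and let $y_1,\dots,y_u$ be an orthonormal basis. As in the computation of L\"owner ellipsoids~\cite{Kha}, every solution $\pE'$ of level $d$ has $\pE'[\sum_ay_a^2]\le2$. Otherwise its Gram matrix $G'$ in this basis has trace more than $2u$, and mixing it in with weight $\alpha=1/(2u)$ gives
\[
\det\big((1-\alpha)I+\alpha G'\big)\ge(1-\alpha)^{u-1}(1-\alpha+\alpha\,\tr\,G')>2(1-\alpha)^{u-1/2}\ge2e^{-1/2}>1.2 .
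\]
Applying this to evaluation at a point, we get
\begin{equation}\label{eq:lowner}
|f(v)|\le\sqrt2\,\norm f\qquad\text{for all $f\in\calL$ and $v\in Q_\delta$.}
\end{equation}
Do the same at level $1$, obtaining a solution $\pE_1$ and a basis $z_1,\dots,z_u$ that is orthonormal for $u\,\pE_1$. Reweightings of $\pE$ have level $1$, so
\begin{equation}\label{eq:z}
\pE\Big[q^2\sum_az_a^2\Big]\le2\,\pE[q^2]\qquad\text{whenever $\deg q\le d-1$.}
\end{equation}
(The case $\pE[q^2]=0$ follows by continuity.)

\emph{Step 2: choose the target.} For a polynomial $h$ of degree at most $4$, let $B_h$ be the self-adjoint operator on $\calL$ with $\ip f{B_hf'}=u\,\pE[hff']$. Write $B_i=B_{t_i^2}$, which is positive semidefinite. Consider the four nonnegative quantities
\[
u\,\pE[t_i^2\psi(t_i)^2],\qquad u\,\pE[t_i^2],\qquad u\,\pE_1[t_i^2],\qquad \tr\,B_i=u\,\pE\Big[t_i^2\sum_ay_a^2\Big].
\]
The first has average at most $1/2000$ over $i\in U$, by Theorem~\ref{thm:sparse}. The others have average at most $R^2$, by Lemma~\ref{lem:ball} and $\pE[\sum_ay_a^2]=1$. By Markov's inequality we can fix $i\in U$ for which the first is at most $1/400$ and the others are at most $5R^2$.

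On $[-R,R]$ we have $(1-\psi(x))^2\le kx^2/R^2$, so $u\,\pE[(1-\psi(t_i))^2]\le5k$. Split $t_i=t_i\psi(t_i)+t_i(1-\psi(t_i))$ and apply Cauchy--Schwarz to each part. For every $f\in\calL$,
\begin{equation}\label{eq:split}
\ip f{t_i}=u\,\pE[f\cdot t_i\psi(t_i)]+u\,\pE[ft_i\cdot(1-\psi(t_i))]
\le\frac{\norm f}{20}+\sqrt{5k\,\ip f{B_if}}\,.
\end{equation}
So $t_i$ lies near the span of the top eigenvectors of $B_i$.

\emph{Step 3: guess $B_i$.} Let $g$ be a $u\times u$ standard Gaussian matrix, and put $B(g)=\sum_{a,b}g_{ab}B_{z_az_b}$. Cauchy--Schwarz gives $\norm{B_hf}^2\le u\,\pE[h^2f^2]$. Using~\eqref{eq:z} twice,
\[
\sum_{a,b}\norm{B_{z_az_b}f}^2\le u\,\pE\Big[f^2\Big(\sum_az_a^2\Big)^2\Big]\le4\norm f^2 .
\]
A Gaussian series of symmetric $u\times u$ matrices $C_l$ has expected spectral norm at most $(2\norm{\sum_lC_l^2}_2\ln(2u))^{1/2}$~\cite[Theorem 4.1.1]{Tro}. So with $L=4\sqrt{2\ln(2r)}$, the symmetric set $\mathcal G=\{g:\norm{B(g)}_2\le L\}$ has Gaussian measure at least $1/2$. Averaging the density at $g_0+g$ and $g_0-g$ shows that every translate $g_0+\mathcal G$ has measure at least $\frac12\exp(-\norm{g_0}_F^2/2)$.

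Write $t_i=\sum_aw_az_a$, so that $\norm w_2^2=u\,\pE_1[t_i^2]\le5R^2$ and $B(ww^T)=B_i$. Let $\gamma=1/(5000k)$ and $g_0=(L/\gamma)ww^T$. We conclude that $\widehat B=(\gamma/L)B(g)$ satisfies $\norm{\widehat B-B_i}_2\le\gamma$ with probability at least
\[
\tfrac12\exp\big(-25R^4L^2/(2\gamma^2)\big)=(2r)^{-O(\beta^{-12})}.
\]

\emph{Step 4: enumerate.} Suppose that this event occurs, and let $\mathcal E$ be the span of the eigenvectors of $\widehat B$ with eigenvalue above $2\gamma$. By Weyl's inequality, $\dim\mathcal E\le\tr\,B_i/\gamma\le5R^2/\gamma=O(\beta^{-6})$. A unit vector $f\perp\mathcal E$ has $\ip f{B_if}\le3\gamma$. So by~\eqref{eq:split}, the distance from $t_i$ to $\mathcal E$ is at most $1/20+\sqrt{15k\gamma}<1/9$. As $\norm{t_i}\le3R$, a $\frac1{18}$-net of the ball of radius $3R$ in $\mathcal E$ contains an $f$ with $\norm{f-t_i}\le1/6$. By~\eqref{eq:lowner}, $|f-t_i|\le\sqrt2/6<1/4$ on $Q_\delta$.

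The algorithm draws $(2r)^{O(\beta^{-12})}$ matrices $g$. For each one with $\dim\mathcal E\le5R^2/\gamma$, it adds such a net to the list. A grid gives a net of size $\exp(O(\beta^{-6}\log(2/\beta)))$.
\end{proof}

\subsection{From an Anchor to a Row}

Now let $V$ be the row space of an $\epsilon$-regular matrix $X$, with $\epsilon\le1/N$. Then $\epsilon\le\tau\le\delta$, and each row $X^i$ lies in $Q_\epsilon$ and has $\ell_1$ norm at most $3$. We show that the rows are sharp vertices, so that a form accurate to a constant is enough to locate them. The same lemma shows that no other vertex is sharp.

\begin{lemma}\label{lem:peel}
Let $\epsilon\le a\le1$ and $\tau\le b\le1$. For every $v=t^TX\in Q_a$ and every $i$, one of the following holds:
\begin{enumerate}[(1)]
\item $\norm{t-e_i}_\infty\le\Lambda a/b$;
\item $t_i<1$ and $v=t_iX^i+(1-t_i)w$ for some $w\in Q_b$ with $t_i(w)=0$.
\end{enumerate}
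\end{lemma}
\begin{proof}
Let $s=t-t_ie_i$ and $v'=s^TX$. Both have sum $1-t_i$, so $\norm{t-e_i}_\infty\le r\norm s_\infty$. Suppose that (1) fails. Then $\norm s_\infty>84a/(\beta^2\theta b)$. By Lemma~\ref{lem:coord}, $|t_i|\le6/\beta$. So condition (c) of regularity gives
\[
\theta\,\nu(v')\le\frac{7a}\beta+\omega\norm s_\infty\le\frac{\beta\theta b}6\norm s_\infty\le\frac{\theta b}3\norm{v'}_1 .
\]
Hence $1-t_i=\norm{v'}_1-2\nu(v')\ge\norm{v'}_1/3>0$, and $\nu(v')\le b(1-t_i)$. Take $w=v'/(1-t_i)$.
\end{proof}

\begin{definition}[The test]
Given a linear form $f$, let $v^*$ maximize $f$ over $Q_\epsilon$. The test \emph{accepts} $v^*$ if
\[
\sum_j\max\big\{|v_j-v^*_j|\ :\ v\in Q_\tau,\ f(v)\ge f(v^*)\big\}<\frac\beta{2r}.
\]
\end{definition}

This takes $2m+1$ linear programs. Put $\epsilon_1=3r\Lambda\epsilon/\tau$. By the choice of $N$ we have $\epsilon_1\le\delta/2$ and $\epsilon_1+\epsilon\le N\epsilon$.

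\begin{lemma}\label{lem:test}
Every accepted vector is within $\ell_1$ distance $\epsilon_1$ of a row of $X$. If $|f-t_i|\le1/3$ on $Q_\delta$, then $v^*$ is accepted, and that row is $X^i$.
\end{lemma}
\begin{proof}
Suppose that $v^*$ is accepted, and let $t^*_l\ge1/r$ be its largest coordinate. Apply Lemma~\ref{lem:peel} to $v^*$ and $l$ with $(a,b)=(\epsilon,\tau)$. In case (2), $v^*$ lies strictly between $X^l$ and $w$. As $f(X^l)\le f(v^*)$, we get $f(w)\ge f(v^*)$. But $w\in Q_\tau$, and $\norm{w-v^*}_1\ge\frac\beta2t_l^*\ge\frac\beta{2r}$ by Lemma~\ref{lem:coord}, so the test would have rejected. Thus (1) holds, and $\norm{v^*-X^l}_1\le3r\Lambda\epsilon/\tau$.

Now suppose that $|f-t_i|\le1/3$ on $Q_\delta$. Let $v=t^TX\in Q_\tau$ satisfy $f(v)\ge f(v^*)\ge f(X^i)$. Apply Lemma~\ref{lem:peel} to $v$ and $i$ with $(a,b)=(\tau,\delta)$. In case (2) we would have $f(w)\le1/3<2/3\le f(X^i)$, and then
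\[
f(v)-f(X^i)=(1-t_i)\big(f(w)-f(X^i)\big)<0 .
\]
So $\norm{t-e_i}_\infty\le\Lambda\tau/\delta=\beta/(20r^2)$. This applies to $v^*$ as well. The sum in the test is therefore at most $2\cdot\frac\beta{20r^2}\sum_{l,j}|X_{lj}|\le\frac{3\beta}{10r}$, and $v^*$ is accepted. Its largest coordinate is the $i$th, so the first part applies with $l=i$.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusion of Lemma~\ref{lem:regular}, and rescale the columns of $A$ so that $M=A\bar W$.

\emph{The subspace.} From a truncated singular value decomposition, compute a rational $M''$ of rank at most $r$ with $\norm{M''-M'}_2\le2s_{r+1}(M')$. Then $\norm{M''-M}_2\le3\eta\,s_r(M)$. Since $\norm{A^+}_2\le\norm{\bar W}_2/s_r(M)\le\sqrt r/s_r(M)$, each row of $A^+M''$ is within $\ell_1$ distance $3\eta\sqrt{rm}\le3m\eta$ of the corresponding row of $\bar W$. Let $X$ be $A^+M''$ with its rows scaled to sum to one. Its rows are within
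\[
\epsilon=9m\eta\le1/m\le1/N
\]
of those of $\bar W$. So $X$ is $\epsilon$-regular, and its rows are a basis of the row space $V$ of $M''$. The algorithm knows $V$ and $\epsilon$, but not $X$.

\emph{The rounds.} The algorithm keeps a set of found vectors, initially empty, and repeats the following $r$ times.
\begin{enumerate}
\item Compute the list of Lemma~\ref{lem:list}, with the found vectors as the given rows.
\item Run the test on every form in the list.
\item Add to the set one accepted vector whose $\ell_1$ distance from each found vector exceeds $\beta/4$.
\end{enumerate}
The rows of $X$ are at distance at least $\beta/2$ from each other, and $2\epsilon_1\le\delta<\beta/4$. So by Lemma~\ref{lem:test}, the found vectors are always within $\epsilon_1$ of distinct rows of $X$, and any accepted vector near a remaining row is eligible in step 3.

We must show that such a vector appears. Let $U$ index the remaining rows, and let $X'$ be $X$ with the other rows replaced by the found vectors. As $\epsilon_1\le\delta/2$, the matrix $X'$ is $\delta$-signed, and so its rows are also a basis of $V$. Let $t'$ be the coordinates in this basis. For $v\in Q_\delta$, Lemma~\ref{lem:coord} gives
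\[
\norm{t-t'}_\infty\le\frac2\beta\norm{(t-t')^TX}_1=\frac2\beta\norm{t'^T(X'-X)}_1\le\frac{12r\epsilon_1}{\beta^2}\le\frac1{12}.
\]
Apply Lemma~\ref{lem:list} to $X'$. Except with probability $1/(100r)$, the list contains an $f$ with $|f-t_i|\le\frac14+\frac1{12}=\frac13$ on $Q_\delta$ for some $i\in U$. By Lemma~\ref{lem:test} the round succeeds. After $r$ rounds we have every row of $\bar W$ to within $\epsilon_1+\epsilon\le N\epsilon\le9m^2\eta$.

\emph{Running time.} The lists have at most $N\le m$ members. The two convex programs have $m(2r)^{O(d)}\le m^2$ variables, and they maximize the concave function $\det^{1/u}$ over the constraints of Definition~\ref{def:sdp}. We check that the ellipsoid method~\cite{GLS} finds an exactly feasible point of the required quality in polynomial time. Use a rational, nearly orthonormal basis of $V$. By Lemma~\ref{lem:coord}, the change from this basis to the coordinates $t$ and its inverse have norm $\poly(m)$. Lemma~\ref{lem:ball} and~\eqref{eq:polar} bound all moments, and hence the forms $\Phi_j$, by $2^{\poly(m)}$.

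For an interior point, take the uniform distribution on the simplex $\conv(X^1,\dots,X^r)\subseteq Q_{\delta/2}$, with $\Phi_j(q)=\E[((v_j)_-+\frac\delta{4m})q^2]$. Every constraint then has slack at least $\frac\delta{4m}\E[q^2]$. In the monomials in $t_1,\dots,t_{r-1}$, the form $\E[q^2]$ is a positive definite rational matrix of bit size $\poly(m)$. So the feasible region contains a ball of radius $2^{-\poly(m)}$, and the optimum is at least $2^{-\poly(m)}$.

The orthonormal bases, Gaussians and eigenvectors in Lemma~\ref{lem:list} are needed only to polynomially many bits, since its final inequality is strict. The linear programs are solved exactly, so for $\eta=0$ the output is exact.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:gauss} and~\ref{thm:drop}]
Let $Z=\max(w+\sigma g,0)$, where $w\in[0,1]$ and $g$ is standard Gaussian. Then $w$ is a median of $Z$, so $\E Z\ge\dev(Z)\ge\sigma/\sqrt{2\pi}$. Also $\E Z\le1.4$ and $\E Z^2\le2$. So the first two hypotheses of Theorem~\ref{thm:main} hold with $\theta=\Pr[g\le-1/\sigma]=e^{-O(1/\sigma^2)}$ and $\beta=\sigma/4$. The third holds if $m\ge4\pi N/\sigma^2$, and this bound is $(2r)^{O(\sigma^{-12})}$.

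If instead $w$ is deleted with probability $\theta\le1/2$, then $\dev(Z)=\theta w$, $\E Z=(1-\theta)w$ and $\E Z^2=(1-\theta)w^2$. We can take $\beta=\theta$, and the third hypothesis holds if each row of $W_0$ has $\norm w_1^2/\norm w_2^2\ge2N$.
\end{proof}

\section{Intractability for Small Perturbations}\label{sec:hard}

Here we prove Theorem~\ref{thm:hard}. All vector norms are Euclidean unless marked otherwise. We start from the hardness of three-dimensional matching with perfect completeness.

\begin{theorem}[Petrank~\cite{Pet}]\label{thm:petrank}
There is a constant $\kappa\in(0,1)$ for which the following is NP-hard. Given a family of $3$-element subsets of $[r]$, distinguish the case that some of them partition $[r]$ from the case that every disjoint subfamily covers fewer than $(1-\kappa)r$ elements.
\end{theorem}

\subsection{The Gadget}

For each triple $S$ in the family and each $a\in S$, form the vector $\frac23\one_S-e_a$. Let $\calV\subset\R^r$ be the set of these vectors. Each has sum $1$, Euclidean norm $1$ and $\ell_1$ norm $5/3$. The three vectors of a triple are orthonormal. If $v$ and $v'$ come from $S$ and $S'$, then $9\,v\cdot v'$ is an integer congruent to $|S\cap S'|$ modulo $3$. So distinct vectors have inner product at most $8/9$, and orthogonal vectors come from equal or disjoint triples. A partition of $[r]$ gives an orthonormal basis contained in $\calV$.

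Let $B$ be the unit ball, and consider the polar pair
\[
P=\conv\big(\calV\cup\tfrac12B\big),\qquad Z=\{z:\norm z\le2,\ v\cdot z\le1\text{ for all }v\in\calV\}.
\]
We have $P\subseteq B\subseteq Z$. Fix an integer $\ell$ such that $\rho=5/\ell$ and $\zeta=12\rho/\kappa$ satisfy $\zeta\le1/1800$. We need a small set of data points that keeps a constant distance from every hyperplane $v^\perp$, and whose dual cone is nevertheless almost confined to the cone over $P$.

\begin{lemma}\label{lem:gadget}
In polynomial time we can construct a set $\calX\subset[-1,1]^r$ such that
\begin{enumerate}[(i)]
\item $v\cdot x\in[\rho/4,1]$ for all $v\in\calV$ and $x\in\calX$;
\item $\conv(\calX)\supseteq\frac14\big(\one-(1-2\rho)Z\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $z\in Z$ as $z'+z''$, where $z'$ rounds each coordinate towards zero to a multiple of $1/\ell$. Then $\norm{z'}\le2$, and $v\cdot z'\le1+\frac5{3\ell}$ for all $v\in\calV$. Let $\mathcal Z'$ be the set of all grid vectors with these two properties. They have at most $4\ell^2$ nonzero entries, so $|\mathcal Z'|=r^{O(\ell^2)}$.

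The remainder has $\norm{z''}\le2$ and $\norm{z''}_\infty\le1/\ell$. So we can greedily split $[r]$ into at most $4\ell^2+1$ intervals, on each of which $z''$ has norm at most $2/\ell$. Fix a Hadamard matrix of order $h\in[r,2r)$, with rows $h_a$. Any vector $y$, padded with zeros, equals $\sum_a\frac{y\cdot h_a}hh_a$, and these coefficients have $\ell_1$ norm at most $\norm y$. So on each interval, $z''$ is a convex combination of restrictions of the vectors $\pm\frac2\ell h_a$. Let $\mathcal Z''$ be the set of all vectors obtained by splitting $[r]$ into at most $4\ell^2+1$ intervals and placing one such restriction on each. Then $|\mathcal Z''|=r^{O(\ell^2)}$ and $z''\in\conv(\mathcal Z'')$.

Thus $Z\subseteq\conv(\mathcal Z'+\mathcal Z'')$, and every $y\in\mathcal Z'+\mathcal Z''$ has $-3\le v\cdot y\le1+\rho$. Take $\calX=\frac14(\one-(1-2\rho)(\mathcal Z'+\mathcal Z''))$.
\end{proof}

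\subsection{The Reduction}

Let $m\ge r^{C_0}$, where $C_0$ is a large constant, and let $\sigma=\rho/(10\sqrt{\ln m})$. Let $Y$ be an $m\times r$ matrix whose rows are the points of $\calX$, each repeated at least $\lfloor m/|\calX|\rfloor$ times. Draw independent standard Gaussian matrices $G_1,G_2$ and output
\[
M=Y_1Y_2^T,\qquad\text{where }Y_1=Y+\sigma G_1,\quad Y_2=Y+\sigma G_2 .
\]

By Markov's inequality, the following hold with probability $1-o(1)$ if $C_0$ is large. In both $Y_1$ and $Y_2$, for every $x\in\calX$, the average of the perturbed copies of $x$ is within $\rho/4$ of $x$. Also both matrices have Frobenius norm at most $2\sqrt{mr}$. Call such an outcome \emph{typical}. By Lemma~\ref{lem:gadget}(ii), $\conv(\calX)$ contains a ball of radius $(1-2\rho)/4$. So in a typical outcome, for $b=1,2$ and all $s\in\R^r$,
\begin{equation}\label{eq:cond}
\tfrac15\lfloor m/|\calX|\rfloor\,\norm s\le\norm{Y_bs}_1\le2m\sqrt r\,\norm s .
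\end{equation}
In particular $M$ has rank $r$, and $s_r(M)\ge1/\poly(m)$.

\subsection{Completeness and Soundness}

\begin{lemma}[Completeness]\label{lem:complete}
If the family contains a partition of $[r]$, then there are $A_0,W_0$ with entries in $[0,1]$ such that the law of $M$ is within total variation distance $o(1)$ of the law of $\max(A_0+\sigma G,0)\cdot\max(W_0+\sigma G',0)$.
\end{lemma}
\begin{proof}
Let $O$ be the orthogonal matrix whose columns are the vectors of the partition. Put $A_0=YO$ and $W_0=A_0^T$. Their entries lie in $[\rho/4,1]$ by Lemma~\ref{lem:gadget}(i). We have
\[
M=(Y_1O)(Y_2O)^T=(A_0+\sigma G_1O)\,\big(W_0+\sigma(G_2O)^T\big),
\]
and $G_1O$ and $G_2O$ are again independent standard Gaussian matrices. The probability that either factor has a negative entry is at most $2mr\exp(-\rho^2/(32\sigma^2))\le2rm^{-2}$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
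Consider a typical outcome, and let $M=A'W'$ be any nonnegative factorization of inner-dimension $r$. From the normalized rows of $W'$, given to $\ell_1$ error $1/m$, we can find in polynomial time a disjoint subfamily that covers at least $(1-\kappa)r$ elements.
\end{lemma}
\begin{proof}
Since $M$ has rank $r$, we have $A'=Y_1T$ and $W'=T^{-1}Y_2^T$ for some invertible $T$. Let $t_i$ be the columns of $T$ and $s_i$ the rows of $T^{-1}$.

Suppose that $t\ne0$ and $Y_bt\ge0$. Averaging over the copies of $x$ gives $4\,x\cdot t\ge-\rho\norm t$ for all $x\in\calX$. By Lemma~\ref{lem:gadget}(ii) and $B\subseteq Z$,
\[
\one\cdot t\ge(1-2\rho)\max_{z\in Z}z\cdot t-\rho\norm t\ge(1-3\rho)\max_{z\in Z}z\cdot t>0 .
\]
By polarity, $\hat t=(1-3\rho)\,t/(\one\cdot t)$ lies in $P$. This applies to every $t_i$ and $s_i$.

The positive numbers $\pi_i=(\one\cdot t_i)(\one\cdot s_i)$ sum to $\one^TTT^{-1}\one=r$. We have $\hat s_i\cdot\hat t_i=(1-3\rho)^2/\pi_i$, so by convexity these inner products have average at least $1-6\rho$. Each is at most $1$. Hence all but at most $\kappa r/2$ indices are \emph{good}, meaning that $\hat s_i\cdot\hat t_i\ge1-\zeta$.

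Let $i$ be good, and write $\hat s_i$ and $\hat t_i$ as convex combinations of points of $\calV\cup\frac12B$, with weights $p_v$ and $p'_v$ on $v\in\calV$. Two such points have inner product at most $8/9$ unless they are the same element of $\calV$. Therefore $\sum_vp_vp'_v\ge1-9\zeta$. So some $v_i\in\calV$ has $p_{v_i}\ge1-9\zeta$, and then $p'_{v_i}\ge1-18\zeta$. Both $\hat s_i$ and $\hat t_i$ are within $36\zeta\le1/50$ of $v_i$. For distinct good indices $i$ and $j$ we have $\hat s_i\cdot\hat t_j=0$. Thus $|v_i\cdot v_j|\le2/50<1/9$, and so $v_i\perp v_j$.

It remains to find these vectors. The $i$th row of $W'$ is $(Y_2s_i)^T$. By~\eqref{eq:cond}, $\ell_1$ regression recovers the direction of $s_i$ to within $\poly(r)/m=o(1)$. For each $i$, choose the element of $\calV$ that has the largest inner product with this estimate. For good $i$ it is $v_i$, because $v_i\cdot\hat s_i\ge0.98$ while $v\cdot\hat s_i\le0.91$ for every other $v$. Now repeatedly discard a pair of indices whose chosen vectors are not orthogonal. Each such pair contains an index that is not good, so at least $(1-\kappa)r$ orthonormal vectors remain. Their triples are pairwise equal or disjoint, and by counting dimensions they cover at least $(1-\kappa)r$ elements.
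\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $c=\rho/10$. Run the reduction, sampling the Gaussians to enough bits, then run the supposed algorithm on $M$, and apply the procedure of Lemma~\ref{lem:sound} to its output. If the family contains a partition, the two lemmas show that we find a disjoint subfamily covering $(1-\kappa)r$ elements with probability at least $1/2-o(1)$. In the other case of Theorem~\ref{thm:petrank}, no such subfamily exists. So we solve an NP-hard problem in randomized time $\poly(m)$, for whichever $m\ge r^{C_0}$ we choose. Taking $m=r^{\max(K,C_0)}$ proves the first statement.

On these instances, an algorithm that recovers $W$ also factors $M$. Indeed $s_r(M)\ge1/\poly(m)$, so polynomially many bits suffice to meet Definition~\ref{def:recover} with $\eta=m^{-4}$. For $\sigma=c/\sqrt{\ln m}$, the condition $m\ge\poly(r)\,2^{o(1/\sigma^2)}$ holds for some $m=\poly(r)$. For $\alpha<2$, the condition $m\ge(2r)^{O(1/\sigma^\alpha)}$ holds for some $m$ with $\log m=(\log r)^{O(1)}$. This proves the remaining statements.
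\end{proof}

\section*{Concluding Remarks}

With enough columns, a perturbation of constant size can take the place of separability, and a perturbation of size $c/\sqrt{\log m}$ cannot. In the Gaussian model, unless NP has randomized quasi-polynomial time algorithms, polynomial-time recovery needs $(2r)^{(1/\sigma)^{\Theta(1)}}$ columns. The correct power of $1/\sigma$ lies between $2$ and $12$. We have not tried to optimize it, and the constants in our analysis are far too large for the algorithm to be practical.

Three restrictions deserve further study. We assume that $A$ has full column rank. We tolerate only inverse-polynomial error in $M$, which is much less than the sampling error in a short document. And we say nothing about constant $\sigma$ when $m$ is nearly linear in $r$. It would also be interesting to know whether the local search methods used in practice succeed on smoothed instances.

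\begin{thebibliography}{99}\small
\bibitem{AGKM} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra. Computing a nonnegative matrix factorization -- provably. \emph{STOC}, 2012. arXiv:1111.0952.
\bibitem{AGM} S.~Arora, R.~Ge and A.~Moitra. Learning topic models -- going beyond SVD. \emph{FOCS}, 2012.
\bibitem{AV} P.~Awasthi and A.~Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. \emph{FOCS}, 2018.
\bibitem{BK} A.~Bakshi and P.~Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. \emph{SODA}, 2021.
\bibitem{BKS14} B.~Barak, J.~Kelner and D.~Steurer. Rounding sum-of-squares relaxations. \emph{STOC}, 2014.
\bibitem{BKS15} B.~Barak, J.~Kelner and D.~Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. \emph{STOC}, 2015.
\bibitem{BCMV} A.~Bhaskara, M.~Charikar, A.~Moitra and A.~Vijayaraghavan. Smoothed analysis of tensor decompositions. \emph{STOC}, 2014.
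\bibitem{BRRT} V.~Bittorf, B.~Recht, C.~R\'e and J.~Tropp. Factoring nonnegative matrices with linear programs. \emph{NIPS}, 2012.
\bibitem{DS} D.~Donoho and V.~Stodden. When does non-negative matrix factorization give a correct decomposition into parts? \emph{NIPS}, 2003.
\bibitem{FJK} A.~Frieze, M.~Jerrum and R.~Kannan. Learning linear transformations. \emph{FOCS}, 1996.
\bibitem{GZ} R.~Ge and J.~Zou. Intersecting faces: non-negative matrix factorization with new guarantees. \emph{ICML}, 2015.
\bibitem{GV} N.~Gillis and S.~Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2014.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HSS} K.~Huang, N.~Sidiropoulos and A.~Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. \emph{IEEE Trans. Signal Process.}, 2014.
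\bibitem{Kha} L.~Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.}, 1996.
\bibitem{Las} J.~Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 2001.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LLR} Y.~Li, Y.~Liang and A.~Risteski. Recovery guarantee of non-negative matrix factorization via alternating updates. \emph{NIPS}, 2016.
\bibitem{LWMCW} C.-H.~Lin, R.~Wu, W.-K.~Ma, C.-Y.~Chi and Y.~Wang. Maximum volume inscribed ellipsoid: a new simplex-structured matrix factorization framework via facet enumeration and convex optimization. \emph{SIAM J. Imaging Sci.}, 2018.
\bibitem{MSS} T.~Ma, J.~Shi and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem{Moi} A.~Moitra. A singly-exponential time algorithm for computing nonnegative rank. arXiv:1205.0044, 2012.
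\bibitem{Par} P.~Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, Caltech, 2000.
\bibitem{Pet} E.~Petrank. The hardness of approximation: gap location. \emph{Computational Complexity}, 1994.
\bibitem{RY} P.~Raghavendra and M.~Yau. List decodable subspace recovery. \emph{COLT}, 2020.
\bibitem{ST} D.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 2004.
\bibitem{SWW} D.~Spielman, H.~Wang and J.~Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.
\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{Tro} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{Van} A.~Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.
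\bibitem{Vav} S.~Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM J. Optim.}, 2009.
\end{thebibliography}

\end{document}
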